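\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\tr}{^{\mathsf T}}

\title{A Sharp Step-Size Threshold for Primal-Dual Langevin Sampling\\ under Nonconvex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Primal-dual Langevin updates impose constraints on a pre-trained generative model at sampling time. Their known guarantees describe convergence towards a saddle point of the Lagrangian. However, constraints that must hold for every sample admit no saddle point, and nonconvex constraints can drive the multiplier to infinity even when one exists. We determine when the updates converge nonetheless. For bounded smooth constraints we define a constant $\Gamma$, the largest product of the violation at a local minimum of the constraint and the depth of that minimum. With primal steps of order $k^{-\theta}$ and dual steps $a/k$, we prove under a confinement condition that the last iterate converges in total variation to the optimal distribution whenever $a\Gamma<1-\theta$. This requires no convexity, Slater condition, saddle point or bound on the multipliers, and one Langevin chain suffices. Conversely, for every single smooth constraint with a limit at infinity, convergence fails when $a\Gamma>1-\theta$. Capping the multiplier at a slowly growing level removes the threshold.
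\end{abstract}

\section{Introduction}

Score-based generative models are widely used to plan trajectories \cite{janner}, and a planner often has to respect constraints that were unknown during training. One can then replace the learned distribution $p$ by the distribution $q^*$ that is closest to it in Kullback--Leibler divergence subject to $\E_q[g]\le0$. To sample from $q^*$, the primal-dual method alternates one Langevin step on the sample with one ascent step on a Lagrange multiplier \cite{liu,chamon}. Zhang, Zhao, Papachristodoulou and Umenberger use this method for planning under nonconvex constraints. Their main theorem \cite[Theorem 4.1]{zhang} asserts almost sure convergence to a local saddle point, under conditions described as mild.

Two difficulties limit this guarantee and the related ones in \cite{chamon,hadou}. First, safety means that every sample should lie in a safe set, and for such a constraint there is no saddle point to converge to \cite{blanke}. Second, nonconvexity creates a feedback loop. While the sample stays in an infeasible local minimum of $g$, the multiplier grows, and a larger multiplier makes that minimum harder to leave. Stability of the multiplier therefore has to be proved, and it is not always true.

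In this work we resolve both difficulties for bounded constraint functions, without changing the updates. The key observation is that the multiplier acts as an inverse temperature whose schedule is set by the current violation. We prove an occupation estimate for the discrete algorithm that is accurate enough to locate the exact step size at which this schedule freezes the sampler.

Our contributions are the following.
\begin{itemize}[leftmargin=2em]
\item We prove convergence to $q^*$ whenever $a\Gamma<1-\theta$, whether or not a saddle point exists (Theorem~\ref{thm:main}). The dual step may use the exact expectation or any finite number of chains, and the score may be inexact and time-varying.
\item We prove that the constant $\Gamma$ is exact, problem by problem, for a single smooth constraint with a limit at infinity (Theorem~\ref{thm:sharp}).
\item We prove convergence for a wide range of two-time-scale steps as soon as the multiplier is $o(\log k)$, which a cap can enforce (Theorem~\ref{thm:cap}). This yields asymptotically exact sampling on arbitrary closed safe sets of positive volume, including disconnected ones.
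\end{itemize}

\section{Background}

\subsection{Langevin Dynamics}
The Langevin diffusion $dY_t=-\nabla U(Y_t)\,dt+\sqrt2\,dW_t$ has invariant law $\pi\propto e^{-U}$. We use two standard facts about it.

\textbf{Poincar\'e inequality.} If $U$ is $C^2$ and $x\tr\nabla U(x)\ge c|x|$ for some $c>0$ and all large $|x|$, then $\operatorname{Var}_\pi\varphi\le C_P\int|\nabla\varphi|^2d\pi$ for some finite $C_P$ \cite{bbcg}. Adding a bounded function $u$ to $U$ multiplies $C_P$ by at most $e^{\sup u-\inf u}$ (the Holley--Stroock principle). Along the diffusion, $\chi^2(\Law(Y_t)\|\pi)\le e^{-2t/C_P}\chi^2(\Law(Y_0)\|\pi)$ \cite{bgl}.

\textbf{Girsanov bound.} Let $\nabla U$ be Lipschitz, and let $dX_t=(-\nabla U(X_t)+e_t)\,dt+\sqrt2\,dW_t$ with $X_0=Y_0$ and $e_t$ progressively measurable. Then $\KL(\Law(X_T)\|\Law(Y_T))\le\frac14\E\int_0^T|e_t|^2dt$. This follows from the entropy bound for a drifted Brownian motion \cite{lehec} and data processing.

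\subsection{Constrained Sampling}
Given a density $p$ on $\R^d$ and $g:\R^d\to\R^m$, the constrained sampling problem is
\begin{equation}\label{eq:problem}
P^*=\inf_{q\in\mathcal P_2(\R^d)}\KL(q\|p)\quad\text{s.t.}\quad\E_q[g]\le0 .
\end{equation}
For $\lambda\ge0$ put $D(\lambda)=-\log\E_p[e^{-\lambda\tr g}]$ and $\pi_\lambda=p\,e^{D(\lambda)-\lambda\tr g}$. The Lagrangian is
\begin{equation}\label{eq:lag}
\KL(q\|p)+\lambda\tr\E_q[g]=\KL(q\|\pi_\lambda)+D(\lambda).
\end{equation}
For bounded $g$, the dual function $D$ is concave, $\nabla D(\lambda)=\E_{\pi_\lambda}[g]$, and both $D$ and $\nabla D$ are Lipschitz. The next lemma belongs to the theory of information projections \cite{csiszar}. Appendix~\ref{app:prelim} gives a short proof.

\begin{lemma}\label{lem:dual}
Let $p$ have sub-Gaussian tails, let $g$ be bounded and continuous, and let $P^*<\infty$. Then \eqref{eq:problem} has a unique solution $q^*$, $\sup_{\lambda\ge0}D(\lambda)=P^*$, and $\KL(q^*\|\pi_\lambda)\le P^*-D(\lambda)$ for all $\lambda\ge0$.
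\end{lemma}

\section{Problem Statement}

We count iterations forwards from an index $k_0\ge2$. The primal-dual method runs $N$ chains with a common multiplier:
\begin{align}
x^i_{k+1}&=x^i_k+\frac{\beta_k}{2}\big(s_k(x^i_k)-\nabla g(x^i_k)\lambda_k\big)+\sqrt{\beta_k}\,z^i_k,\label{eq:primal}\\
\lambda_{k+1}&=[\lambda_k+\eta_k\hat g_k]_+,\qquad \hat g_k=\frac1N\sum_{i=1}^Ng(x^i_k).\label{eq:dual}
\end{align}
Here $s_k$ is the score model, $\nabla g$ is the $d\times m$ matrix of gradients, and the $z_k^i$ are independent standard Gaussians. By $N=\infty$ we mean one chain with $\hat g_k=\E[g(x_k)]$, which is the update of \cite[(13)--(14)]{zhang}. We allow any $N\in\{1,2,\dots,\infty\}$ and write $x_k$ for any one of the chains.

The following assumptions hold throughout, for some constants $c,C,\sigma>0$.
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item $p\propto e^{-f}$, where $\nabla f$ is Lipschitz and $x\tr\nabla f(x)\ge c|x|^2-C$. The function $g$ is bounded, $\nabla g$ is bounded and Lipschitz, and $P^*<\infty$.
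\item $|s_k(x)+\nabla f(x)|\le Ck^{-\sigma}(1+|x|)$. The initial multiplier $\lambda_{k_0}\ge0$ is deterministic. The initial samples are independent of the noise and satisfy $\E\, e^{c|x_{k_0}|^2}\le C$.
\item $ck^{-\theta}\le\beta_k\le Ck^{-\theta}$ and $0\le\eta_k\le Ck^{-\gamma}$ with $0<\theta<\gamma\le1$, and $\sum_k\eta_k=\infty$.
\end{enumerate}

Our goal is convergence in the following sense, which does not refer to a saddle point.

\begin{definition}\label{def:conv}
The method \emph{converges to $q^*$} if
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $D(\lambda_k)\to P^*$, and hence $\KL(q^*\|\pi_{\lambda_k})\to0$, almost surely;
\item $\frac1n\sum_{k\le n}\varphi(x_k)\to\E_{q^*}[\varphi]$ almost surely, for each bounded measurable $\varphi$;
\item $\|\Law(x_k)-q^*\|_\TV\to0$.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:hard}
A constraint on samples is the case $m=1$, $g\ge0$, with safe set $\mathcal C=\{g=0\}$ and $0<p(\mathcal C)<1$. Then $q^*=p(\,\cdot\mid\mathcal C)$. Since \eqref{eq:lag} is convex along mixtures, a local saddle point $(q,\lambda)$ of finite value must have $q=\pi_\lambda$ and $\E_q[g]\le0$. But $\E_{\pi_\lambda}[g]>0$ for every $\lambda$. So no theorem on convergence to a local saddle point can cover this case, whatever its hypotheses.
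\end{remark}

\section{Convergence of the Primal-Dual Method}

In this section we state the convergence theorem, its converse, and a version for general step sizes.

\subsection{Convergence below the Threshold}

\begin{definition}\label{def:gamma}
Let $v\in\R^m_+$ be a unit vector. The \emph{depth} of a point $x$ is
\[
\dep_v(x)=\inf_\omega\Big(\max_\omega v\tr g-v\tr g(x)\Big),
\]
where $\omega$ ranges over continuous paths from $x$ to points $y$ with $v\tr g(y)<v\tr g(x)$. The \emph{trapping constant} of $g$ is
\[
\Gamma=\sup\big\{v\tr g(x)\cdot\dep_v(x):\ v\in\R^m_+,\ |v|=1,\ v\tr g(x)>0\big\},\qquad\sup\emptyset=0 .
\]
\end{definition}

This notion of depth is Hajek's \cite{hajek}. It vanishes unless $x$ is a local minimum of $v\tr g$. For example, if $m=1$ and $g$ has one infeasible local minimum, at level $g_*$ with its lowest pass at level $\bar g$, then $\Gamma=g_*(\bar g-g_*)$. By feasibility each $v\tr g$ takes a nonpositive value, so $\dep_v(x)\le\sup|g|-v\tr g(x)$ in the supremum above. Hence always $\Gamma\le\frac14\sup|g|^2$.

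We call $g$ \emph{confining} if there is a compact convex set $K$, with projection $\Pi_K$, such that $(x-\Pi_Kx)\tr\nabla g_l(x)\ge0$ for all $x$ and all components $g_l$. This only restricts $g$ outside $K$. It holds, for instance, if $g$ is constant outside a ball.

\begin{theorem}\label{thm:main}
Let $g$ be confining and let $a=\limsup_k k\eta_k$ be finite. If
\[
a\,\Gamma<1-\theta,
\]
then for every $N$ and every initialization, the updates \eqref{eq:primal}--\eqref{eq:dual} converge to $q^*$. If $D$ has a maximizer on $\R^m_+$, then $\lambda_k$ converges almost surely to a maximizer $\lambda^*$, and $(q^*,\lambda^*)$ is a global saddle point. Otherwise $|\lambda_k|\to\infty$ and $|\lambda_k|=o(\log k)$ almost surely.
\end{theorem}

Appendix~\ref{app:main} contains the proof. The threshold does not depend on $p$ or on $N$. It also ignores barriers between feasible regions, so every $a$ is allowed when no $v\tr g$ has a local minimum at a positive level.

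\subsection{Failure above the Threshold}

\begin{theorem}\label{thm:sharp}
Let $m=1$, let $g$ be $C^\infty$ on $\{g>0\}$, and let $g(x)$ have a limit as $|x|\to\infty$. Suppose that $k\eta_k\to a<\infty$ and
\[
a\,\Gamma>1-\theta .
\]
Then there is $c>0$ for which the following holds.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $N<\infty$, then from every initialization, with positive probability, $\lambda_k\to\infty$ and $g(x_k^i)\ge c$ for all $i$ and all large $k$.
\item If $N=\infty$, then for every large $k_0$ there is an initialization from which $\lambda_k\to\infty$ and $\E[g(x_k)]\ge c$ for all $k$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:sharp} contains the proof. To see where the constant comes from, consider a chain in a local minimum at level $g_*$. The multiplier grows like $ag_*\log k$, so the chance of escaping at step $k$ is roughly $k^{-\theta-ag_*\dep}$. These chances are summable exactly when $ag_*\dep>1-\theta$.

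The failure can occur under Slater's condition. For $\theta>1/2$, it also occurs under the usual two-time-scale conditions $\sum\beta_k=\sum\eta_k=\infty$, $\sum(\beta_k^2+\eta_k^2)<\infty$ and $\eta_k/\beta_k\to0$.

\subsection{General Step Sizes}

Let $R_k\in(0,\infty]$ be nondecreasing with limit $\infty$, and let $\lambda_{k_0}\in[0,R_{k_0}]^m$. The capped dual update is
\begin{equation}\label{eq:cap}
\lambda_{k+1}=\Pi_{[0,R_{k+1}]^m}(\lambda_k+\eta_k\hat g_k).
\end{equation}
The choice $R_k\equiv\infty$ gives back \eqref{eq:dual}. The next result does not need $g$ to be confining.

\begin{theorem}\label{thm:cap}
For the updates \eqref{eq:primal} and \eqref{eq:cap}, parts (a) and (b) of Definition~\ref{def:conv} hold almost surely on the event $\{|\lambda_k|=o(\log k)\}$. If this event has probability one, the method converges to $q^*$. In particular, it converges to $q^*$ if $R_k=o(\log k)$, or if $k\eta_k\to0$.
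\end{theorem}

Appendix~\ref{app:cap} contains the proof. The theorem covers every run with bounded multipliers. It also shows that the cap $R_k=\sqrt{\log k}$ works for all problems and step sizes satisfying (A1)--(A3).

\section{Safety Constraints on Samples}

Combining these theorems with Remark~\ref{rem:hard} gives a guarantee for individual samples.

\begin{corollary}
Let $m=1$, $g\ge0$, and let $\mathcal C=\{g=0\}$ have positive volume. Assume the hypotheses of Theorem~\ref{thm:main}, or $k\eta_k\to0$, or a cap $R_k=o(\log k)$. Then $\Law(x_k)\to p(\,\cdot\mid\mathcal C)$ in total variation, and almost surely the fraction of iterates outside $\mathcal C$ tends to zero.
\end{corollary}

Every closed set is the zero set of a smooth $g\ge0$ that is bounded with bounded derivatives, so $\mathcal C$ need not be convex, connected or regular. The circular obstacle of \cite[Figure 1]{zhang} can be encoded by $g(x)=[r^2-|x|^2]_+^2$, which has $\Gamma=0$.

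Discrete control barrier functions are also covered. Let $x=(x^{(0)},\dots,x^{(n)})$ be a trajectory, and let the barrier function $\phi$ be smooth and equal to a positive constant outside a ball. For $\alpha\in(0,1]$ put
\[
g(x)=\sum_{\tau<n}\big[(1-\alpha)\phi(x^{(\tau)})-\phi(x^{(\tau+1)})\big]_+^2 .
\]
This function vanishes exactly on the trajectories that satisfy the barrier condition. It meets the requirements of (A1) and is confining, with $K$ a product of balls.

\section{Related Work}

\noindent\textbf{Primal-Dual Sampling}\quad
Liu, Tong and Liu \cite{liu} analyze the method in continuous time with exact expectations. Chamon, Karimi and Korba \cite{chamon} assume Slater's condition. They obtain rates for averaged iterates in the convex case, and treat a variant of the algorithm under a log-Sobolev inequality. Hadou, Uslu and Ribeiro \cite{hadou} use a multiplier-dependent score and reach a neighborhood of an optimal multiplier, again under Slater's condition. These works give quantitative rates, which we do not. Our results instead cover nonconvex problems with no multiplier and identify the boundary of convergence. The hypotheses of \cite[Theorem 4.1]{zhang} are not listed in its statement, and we did not have access to the appendix that proves it. We therefore compare with its conclusion and do not claim that our regularity assumptions are weaker.

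\medskip\noindent\textbf{Support Constraints}\quad
Blanke, Qu, Shamekh and Gentine \cite{blanke} show that the dual optimum of a support constraint is not attained, and for that reason turn to a relaxed problem. Our results show that non-attainment does not prevent convergence when the safe set has positive volume. Ni, Wang, Wang and Zhu \cite{ni} prove rates for projected Langevin sampling on bounded, connected, smooth nonconvex domains, given a projection oracle.

\medskip\noindent\textbf{Stochastic Approximation and Annealing}\quad
The closest precursor of Theorem~\ref{thm:cap} is Younes's analysis of maximum likelihood estimation for Gibbs fields \cite{younes88,younes99}. He uses steps $a/k$ with $a$ sufficiently small, so that the parameter grows too slowly to destroy mixing, and we borrow this idea. Hajek \cite{hajek} found the sharp constant for simulated annealing with a prescribed schedule, namely the largest depth. Our schedule is generated by the samples, which is why depth is multiplied by violation. The path argument in Appendix~\ref{app:occ} follows Holley, Kusuoka and Stroock \cite{hks}; see \cite{dgm} for the link between Fisher information and metastability. Its perturbation step was suggested by entrywise perturbation bounds for finite Markov chains \cite{ocinneide}, and it uses level-set test functions in the manner of \cite{bg}. Using an earlier iterate as a comparison point is an idea from \cite{sz}.

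\section{Conclusions}

The primal-dual Langevin method converges to the optimal constrained distribution when $a\Gamma<1-\theta$, even if no saddle point exists, and for a single constraint this threshold is sharp. Our results are asymptotic, and they assume bounded constraint functions and scores that converge to the score of $p$. Boundedness costs nothing for constraints on samples, but it excludes unbounded moment constraints. The critical case $a\Gamma=1-\theta$ and the exact threshold for $m\ge2$ remain open.

\appendix

\section{Duality and A Priori Estimates}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
By \eqref{eq:lag}, $D^*:=\sup_{\lambda\ge0}D(\lambda)\le P^*$. Let $\lambda_\varepsilon$ maximize $D(\lambda)-\varepsilon|\lambda|^2/2$ over $\lambda\ge0$, and put $q_\varepsilon=\pi_{\lambda_\varepsilon}$. Comparison with $\lambda=0$ gives $\varepsilon|\lambda_\varepsilon|^2\le2P^*$, so $\varepsilon\lambda_\varepsilon\to0$ as $\varepsilon\to0$. The optimality conditions give $\E_{q_\varepsilon}[g]\le\varepsilon\lambda_\varepsilon$ and $\lambda_\varepsilon\tr\E_{q_\varepsilon}[g]\ge0$. Hence $\KL(q_\varepsilon\|p)\le D^*$ by \eqref{eq:lag}.

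Sublevel sets of $\KL(\cdot\|p)$ are weakly compact, and they lie in $\mathcal P_2$ because $p$ is sub-Gaussian. A limit point $q^*$ of $q_\varepsilon$ is therefore feasible, with $\KL(q^*\|p)\le D^*$. So $q^*$ is a solution and $D^*=P^*$. The stated inequality follows from \eqref{eq:lag} for any solution. By Pinsker's inequality, every solution is the limit of $\pi_\lambda$ along a fixed maximizing sequence, which proves uniqueness.
\end{proof}

\paragraph{Conventions.} From now on we assume the deterministic bound
\begin{equation}\label{eq:logbound}
|\lambda_k|\le A\log k\qquad(k\ge k_0).
\end{equation}
It is automatic when $\eta_k=O(1/k)$, and Appendix~\ref{app:cap} reduces the general case to it. The constants $c,C$ may change from line to line. In the lemmas, these constants and the meaning of ``large $j$'' depend on the data in (A1)--(A3), on $A$ and $N$, and on parameters fixed along the way. They do not depend on $k_0$.

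Put $h_k=\beta_k/2$, $t_k=\sum_{k_0\le i<k}h_i$ and $b_k=s_k(x_k)-\nabla g(x_k)\lambda_k$. We realize each chain as $x_k=X_{t_k}$, where
\[
dX_t=b_k\,dt+\sqrt2\,dW_t,\qquad t\in[t_k,t_{k+1}).
\]
Let $\F_k$ be generated by the initial samples and all Brownian motions up to time $t_k$. We write $\E_k$ and $\Pp_k$ for conditioning on $\F_k$.

Given a reference index $j$, put $U=-\log\pi_{\lambda_j}$ and $e_t=b_k+\nabla U(X_t)$. Then $dX_t=(-\nabla U(X_t)+e_t)\,dt+\sqrt2\,dW_t$ for $t\ge t_j$. Define the events
\begin{align*}
H_j&=\big\{|x_k|\le\log^2j\ \text{ and }\ |X_t-x_k|\le k^{-\theta/3}\ \text{ for all } j\le k\le2j,\ t\in[t_k,t_{k+1}]\big\},\\
G_j&=\big\{\E_j[Z_j1_{H_j^c}]\le j^{-2}\text{ for every chain}\big\},\qquad Z_j=1+\sup_{t_j\le t\le t_{2j}}|e_t|^2 .
\end{align*}
Then $G_j\in\F_j$, and $|x_j|\le\log^2j$ on $G_j$. Let $\sigma_1=\min(\sigma,\theta)/4$. Adding the score error, the discretization error and the change in the multiplier, we get for $L\le j$
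\begin{equation}\label{eq:err}
|e_t|\le C\big(j^{-\sigma_1}+Lj^{-\gamma}\big)\qquad\text{on }H_j,\quad t_j\le t\le t_{j+L}.
\end{equation}

\begin{lemma}\label{lem:good}
For every $n$, $\Pp(H_j^c)+\Pp(G_j^c)=O(j^{-n})$. In particular, almost surely $G_j$ holds for all large $j$. If $g$ is confining, then $\mathsf d_k=\operatorname{dist}(x_k,K)$ satisfies, for large $k$,
\begin{equation}\label{eq:drift}
\E_k[\mathsf d_{k+1}^2]\le(1-ch_k)\mathsf d_k^2+Ch_k .
\end{equation}
\end{lemma}

\begin{proof}
If $g$ is not confining, take $K=\{0\}$. Let $w_k=x_k-\Pi_Kx_k+h_kb_k$, so that $\mathsf d_{k+1}\le|w_k+\sqrt{2h_k}z_k|$. Expanding the square and using (A1), (A2) and \eqref{eq:logbound}, we find for large $k$
\[
|w_k|^2\le(1-ch_k)\mathsf d_k^2+Ch_k\log^2k .
\]
If $g$ is confining, the cross term $-(x_k-\Pi_Kx_k)\tr\nabla g(x_k)\lambda_k$ is nonpositive. Since $h_k\log^2k\le C$, the factor $\log^2k$ can then be dropped, which gives \eqref{eq:drift}.

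In general, for small $\alpha>0$,
\[
\E_k\, e^{\alpha\mathsf d_{k+1}^2}\le(1-4\alpha h_k)^{-d/2}\exp\frac{\alpha|w_k|^2}{1-4\alpha h_k}.
\]
Take $\alpha\le c/8$. By Jensen's inequality, $\Psi_k=\log\E\, e^{\alpha\mathsf d_k^2}$ satisfies $\Psi_{k+1}\le(1-ch_k/2)\Psi_k+Ch_k\log^2k$ for large $k$. The boundedly many earlier steps preserve sub-Gaussian tails. So for $\alpha$ small enough, $\Psi_k\le C\log^2k$ for all $k$.

It follows that $\Pp(|x_k|>\log^2j)\le e^{C\log^2j-c\log^4j}$ for $j\le k\le2j$. Gaussian tail bounds for the Brownian increments now give the claim for $H_j$. Since $\E[Z_j^2]\le j^C$, the claim for $G_j$ follows from the Cauchy--Schwarz and Markov inequalities.
\end{proof}

\section{Proof of Theorem~\ref{thm:cap}}\label{app:cap}

Put $\delta=\frac15\min(\sigma_1,\gamma-\theta)$.

\begin{lemma}\label{lem:mix}
There is $\varepsilon_0>0$ such that for large $j$ and all integers $L\in[\frac14j^{\theta+\delta},4j^{\theta+\delta}]$,
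\[
\|\Law(x_{j+L}\mid\F_j)-\pi_{\lambda_j}\|_\TV\le j^{-\delta}\qquad\text{on }G_j\cap\{|\lambda_j|\le\varepsilon_0\log j\}.
\]
\end{lemma}

\begin{proof}
Smoothing $f$ with a symmetric, compactly supported kernel changes $f$ and $\nabla f$ by bounded amounts. Hence $p$ satisfies a Poincar\'e inequality. By the Holley--Stroock principle, $\pi_{\lambda_j}$ satisfies one with constant $Ce^{C|\lambda_j|}$, which is at most $Cj^{\delta/2}$ for small $\varepsilon_0$.

Given $\F_j$, the point $x_{j+1}$ is Gaussian with covariance $2h_jI$ and mean of norm $O(\log^2j)$. Since $U(x)\le C(\log j+|x|^2)$, the $\chi^2$ divergence of this law from $\pi_{\lambda_j}$ is at most $e^{C\log^4j}$. Run the Langevin diffusion with potential $U$ from $x_{j+1}$ for the time $t_{j+L}-t_{j+1}\asymp j^\delta$. Its $\chi^2$ divergence is then at most $\exp(C\log^4j-cj^{\delta/2})$.

By \eqref{eq:err}, $|e_t|\le Cj^{-4\delta}$ on $H_j$. The Girsanov bound shows that the KL divergence of $\Law(x_{j+L}\mid\F_j)$ from the law of this diffusion is at most $Cj^\delta(j^{-8\delta}+j^{-2})$. Pinsker's inequality completes the proof.
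\end{proof}

\paragraph{Step 1: Reduction.} Let $\mathcal E=\{|\lambda_k|=o(\log k)\}$. On $\mathcal E$, the bound \eqref{eq:logbound} holds for some random integer $A$. The run then coincides with the run that has cap $\min(R_k,A\log k)$ and the same noise. This is also true for $N=\infty$, where $\lambda_k$ and $\mathcal E$ are deterministic. There are countably many $A$, so we may assume \eqref{eq:logbound}.

\paragraph{Step 2: The dual noise.} Let $\xi_k=\hat g_k-\nabla D(\lambda_k)$. Let $y_k$ be either the sequence $\lambda_k$ or a fixed coordinate vector. We claim that almost surely on $\mathcal E$, for all large $J=2^i$ and all integer intervals $I\subset[J,2J)$,
\begin{equation}\label{eq:noise}
\Big|\sum_{k\in I}\eta_k\xi_k\tr y_k\Big|\le J^{-\delta/2}\Big(1+\sum_{k\in I}\eta_k\Big).
\end{equation}
Put $L=\lceil J^{\theta+\delta}\rceil$, so that $|\lambda_k-\lambda_{k-L}|\le CJ^{-4\delta}$. By Lemmas~\ref{lem:good} and~\ref{lem:mix}, eventually $|\E_{k-L}[\hat g_k]-\nabla D(\lambda_{k-L})|\le CJ^{-\delta}$ on $\mathcal E$. For $N=\infty$ this follows by taking expectations in Lemma~\ref{lem:mix}. Therefore
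\[
\xi_k\tr y_k=\Xi_k+O(J^{-\delta}\log J),\qquad \Xi_k=(\hat g_k-\E_{k-L}[\hat g_k])\tr y_{k-L}.
\]
Along each residue class modulo $L$, the $\Xi_k$ are martingale differences bounded by $C\log J$. Let $I'$ be the intersection of $I$ with such a class. By Azuma's inequality,
\[
\Big|\sum_{I'}\eta_k\Xi_k\Big|\le\log^2J\,\Big(\sum_{I'}\eta_k^2\Big)^{1/2}
\]
except with probability $2e^{-c\log^2J}$. There are at most $J^3$ sets $I'$. By the Borel--Cantelli lemma and the Cauchy--Schwarz inequality over the classes, eventually
\[
\Big|\sum_I\eta_k\Xi_k\Big|\le\log^2J\,\Big(L\sum_I\eta_k^2\Big)^{1/2}\le CJ^{-2\delta}\log^2J\,\Big(\sum_I\eta_k\Big)^{1/2}.
\]
This proves \eqref{eq:noise}.

\paragraph{Step 3: Dual convergence.} For $\mu\in[0,R_k]^m$, nonexpansiveness of the projection and concavity of $D$ give
\[
|\lambda_{k+1}-\mu|^2\le|\lambda_k-\mu|^2+2\eta_k\big(D(\lambda_k)-D(\mu)\big)+2\eta_k\xi_k\tr(\lambda_k-\mu)+C\eta_k^2 .
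\]
Sum this and apply \eqref{eq:noise} on each dyadic range. Almost surely on $\mathcal E$, for all large $j$, all $n\ge j$ and all $\mu\in[0,R_j]^m$ simultaneously,
\begin{equation}\label{eq:fejer}
|\lambda_n-\mu|^2\le|\lambda_j-\mu|^2+2\sum_{k=j}^{n-1}\eta_k\big(D(\lambda_k)-D(\mu)\big)+C(1+|\mu|)\Big(j^{-\delta/2}+\sum_{k=j}^{n-1}\eta_kk^{-\delta/2}\Big).
\end{equation}
Fix $\mu\ge0$ and $D_0<D(\mu)$. Suppose that $j$ is large and $D(\lambda_k)<D_0$ for $j<k<n$. Then \eqref{eq:fejer}, started at $j+1$, gives $\sum_{j<k<n}\eta_k=O(\log^2j)$ uniformly in $n$. Since $\sum\eta_k=\infty$, infinitely many indices $j$ satisfy $D(\lambda_j)\ge D_0$.

For large $n$, let $j\le n$ be the last such index, and apply \eqref{eq:fejer} with $\lambda_j$ in place of $\mu$. The first sum is nonpositive, so $|\lambda_n-\lambda_j|^2=O(j^{-\delta/2}\log^3j)$, which tends to zero as $n\to\infty$. As $D$ is Lipschitz, $\liminf_nD(\lambda_n)\ge D_0$. Since $\mu$ and $D_0$ were arbitrary, Lemma~\ref{lem:dual} gives (a).

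\paragraph{Step 4: Primal convergence.} By (a), Pinsker's inequality and Lemma~\ref{lem:mix}, almost surely on $\mathcal E$,
\[
\|\Law(x_k\mid\F_{k-L})-q^*\|_\TV\to0,
\]
where $L$ is the lag of the dyadic range that contains $k$. If $\Pp(\mathcal E)=1$, taking expectations gives (c). The Azuma argument of Step~2, with weights $1/J$ in place of $\eta_k$, shows that almost surely
\[
\max_{I\subset[J,2J)}\frac1J\Big|\sum_{k\in I}\big(\varphi(x_k)-\E_{k-L}[\varphi(x_k)]\big)\Big|\to0 .
\]
This gives (b). Finally, $\mathcal E$ is certain if $R_k=o(\log k)$. It is also certain if $k\eta_k\to0$, because $g$ is bounded. \qed

\section{An Occupation Estimate}\label{app:occ}

In the rest of the paper $\eta_k\le C/k$ and there is no cap. Fix $\kappa\in(0,1-\theta)$ and put
\[
L_j=\lfloor j^{\theta+\kappa}\rfloor,\qquad T=t_{j+L_j}-t_j\asymp j^\kappa,\qquad \bar q_j=\frac1{L_j}\sum_{k=j}^{j+L_j-1}\Law(x_k\mid\F_j).
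\]
The sharp constant requires $\kappa$ close to $1-\theta$. Over such long blocks the Girsanov bound need not be small. The next lemma avoids comparing path laws.

\begin{lemma}\label{lem:occ}
There is $C_0>0$ with the following property. Let $\omega$ be a polygonal path from $x$ to $y$, and let $r\in(0,1)$. Then for large $j$, on $G_j$, with $u=\lambda_j\tr g$,
\[
\bar q_j\big(B(x,r)\big)\le j^{C_0r}\Big(e^{u(y)-u(x)}+j^{-\kappa}e^{\max_\omega u-u(x)}\Big).
\]
\end{lemma}

\begin{proof}
We work conditionally on $\F_j$, on the event $G_j$. By \eqref{eq:err}, on $H_j$ we have $|e_t|\le\epsilon:=C(j^{-\sigma_1}+j^{\theta+\kappa-1})$ throughout the block.

\emph{Step 1: An energy inequality at each level.} Let $z$ be an independent standard Gaussian and put $\tilde X_t=X_t+z/j$. Let $\nu$ be the density of $T^{-1}\int_{t_j}^{t_j+T}\Law(\tilde X_t\mid\F_j)\,dt$. As a Gaussian convolution, $\nu$ is smooth, positive, at most $j^d$, and of finite Fisher information. It also has a finite second moment. Hence $\ell=\log(\nu/\pi_{\lambda_j})=\log\nu+U$ is $C^1$, with $\nabla\ell\in L^2(\nu)$.

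Put $\tilde e_t=b_k+\nabla U(\tilde X_t)$. For $\varphi\in C_c^\infty$ with values in $[0,1]$, It\^o's formula and integration by parts give
\begin{equation}\label{eq:weak}
\int\nabla\ell\cdot\nabla\varphi\,d\nu\le\frac1T+\frac1T\int_{t_j}^{t_j+T}\E_j\big[\tilde e_t\cdot\nabla\varphi(\tilde X_t)\big]dt .
\end{equation}
Both sides are continuous in $\nabla\varphi\in L^2(\nu)$. By cutoff and mollification, \eqref{eq:weak} extends to all $C^1$ functions with values in $[0,1]$ and gradient in $L^2(\nu)$.

For $s\in\R$ and a parameter $\Lambda\ge1$, put
\[
\zeta_s=e^{-\Lambda|\ell-s|},\qquad \mathcal I(s)=\int\zeta_s^2|\nabla\ell|^2d\nu .
\]
In \eqref{eq:weak} take $\varphi=\int_{-\infty}^{\ell}e^{-2\Lambda|s'-s|}ds'$, whose gradient is $\zeta_s^2\nabla\ell$. Young's inequality gives
\[
\mathcal I(s)\le\frac2T+\frac1T\int_{t_j}^{t_j+T}\E_j\big[|\tilde e_t|^2\zeta_s^2(\tilde X_t)\big]dt .
\]
We have $|\tilde e_t-e_t|\le C|z|j^{-1}\log j$. On $H_j\cap\{|z|\le j\}$, the point $\tilde X_t$ lies in $\mathcal B=[-2\log^2j,2\log^2j]^d$. Using $\zeta_s\le1$ and the definition of $G_j$ on the complement, we obtain
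\begin{equation}\label{eq:energy}
\mathcal I(s)\le\frac CT+2\epsilon^2\int_{\mathcal B}\zeta_s^2\,d\nu .
\end{equation}

\emph{Step 2: Absorbing the drift error.} On $\mathcal B$ we have $|\nabla U|\le C\log^2j$. Partition $\mathcal B$ into $M\le(\log j)^C$ equal cubes of side at most one, on each of which $U$ varies by at most one. On each cube choose a median of $\ell$ with respect to Lebesgue measure. Call $s$ \emph{admissible} if its distance from all $M$ medians is at least $1/(4M)$. The other values form a set of measure at most $1/2$, so every interval of length one contains an admissible value.

Set $\Lambda=8M\log^2j$, let $s$ be admissible, and put $F=\zeta_se^{\ell/2}$. Then
\[
F\le e^{s/2-\Lambda|\ell-s|/2},\qquad|\nabla F|\le2\Lambda F|\nabla\ell|\quad\text{a.e.}
\]
On at least half of each cube $Q$ we have $|\ell-s|\ge1/(4M)$, and therefore $F^2\le e^{s-2\log^2j}$. The Poincar\'e inequality on $Q$ gives
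\[
\int_QF^2\le C|Q|e^{s-2\log^2j}+C\Lambda^2\int_QF^2|\nabla\ell|^2 .
\]
Insert the weight $e^{-U}$, which is constant on $Q$ up to a factor $e$, and sum over the cubes. Since $F^2e^{-U}=\zeta_s^2\nu$ and $\int e^{-U}=1$,
\[
\int_{\mathcal B}\zeta_s^2\,d\nu\le Ce^{s-2\log^2j}+C\Lambda^2\mathcal I(s).
\]
Now $\epsilon\Lambda\to0$, because $\epsilon$ decays like a power of $j$ and $\Lambda$ is polylogarithmic. So for large $j$, \eqref{eq:energy} yields
\begin{equation}\label{eq:level}
\mathcal I(s)\le C/T\qquad\text{for every admissible }s\le\log^2j .
\end{equation}

\emph{Step 3: Moving a ball along the path.} Let $B_x=B(x,2r)$ and $B_y=B(y,2r)$, and let $\Omega$ be the $2r$-neighborhood of $\omega$. For a locally Lipschitz $\psi$, integrating $\nabla\psi$ along the translates of $\omega$ and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:path}
\int_{B_x}\psi^2\le2\int_{B_y}\psi^2+2\,\mathrm{length}(\omega)^2\int_\Omega|\nabla\psi|^2 .
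\end{equation}
For an integer $n$ with $|n|\le\log^2j$, choose an admissible $s\in[n-1,n]$ and put $\psi=\min\{1,[1+\Lambda(\ell-s)]_+\}$. Then $\psi=1$ on $\{\ell\ge n\}$. Since $e^\ell=\nu e^U$, we also have almost everywhere
\[
e^n\psi^2\le C\nu e^U,\qquad e^n|\nabla\psi|^2\le C\Lambda^2\zeta_s^2|\nabla\ell|^2\nu e^U .
\]
By \eqref{eq:level} and \eqref{eq:path},
\begin{align*}
\nu\big(B_x\cap\{n\le\ell<n+1\}\big)&\le e^{n+1-\inf_{B_x}U}\int_{B_x}\psi^2\\
&\le C_\omega\, e^{-\inf_{B_x}U}\Big(e^{\sup_{B_y}U}+\frac{\Lambda^2}Te^{\sup_\Omega U}\Big).
\end{align*}
Sum over $n$. No larger $n$ is needed, since $\ell\le C_\omega\log j$ on $B_x$. The smaller values of $\ell$ contribute at most $\nu(\ell<1-\log^2j)\le e^{1-\log^2j}$. Moreover, $U=f+u+\text{const}$, where $f$ is bounded on $\Omega$ and $u$ is $(C_1\log j)$-Lipschitz, with $C_1$ independent of $\omega$ and $r$. We conclude that
\[
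\nu(B_x)\le C_\omega(\log j)^Cj^{4C_1r}\Big(e^{u(y)-u(x)}+j^{-\kappa}e^{\max_\omega u-u(x)}\Big).
\]
Finally, on $H_j\cap\{|z|\le rj/2\}$, if $x_k\in B(x,r)$ then $\tilde X_t\in B_x$ for $t\in[t_k,t_{k+1}]$. As $h_k/T\ge c/L_j$, we get $\bar q_j(B(x,r))\le C\nu(B_x)+2j^{-2}$. The last term is negligible because $\max_\omega u\ge u(x)$. The lemma follows with $C_0=4C_1+1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The main task is to show that $|\lambda_k|=o(\log k)$ almost surely. Choose $\kappa\in(a\Gamma,1-\theta)$ and fix $\varepsilon>0$. Write $\rho_j=|\lambda_j|/\log j$, and $v_j=\lambda_j/|\lambda_j|$ when $\lambda_j\ne0$.

\paragraph{Step 1: The average violation on a block.} We claim that for every $\varepsilon'>0$ and large $j$,
\begin{equation}\label{eq:viol}
\int[v_j\tr g]_+\,d\bar q_j\le\frac{\Gamma\rho_j}\kappa+3\varepsilon'\qquad\text{on }G_j\cap\{\rho_j\ge\varepsilon\}.
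\end{equation}
Summing \eqref{eq:drift} over the block and using $|x_j|\le\log^2j$ gives $\int|x|^2d\bar q_j\le C$. So for some fixed $R$, the region $|x|>R$ contributes at most $\varepsilon'$ to the integral.

Consider the compact set
\[
\Sigma=\big\{(v,\rho,x):\ v\in\R^m_+,\ |v|=1,\ \varepsilon\le\rho\le A,\ |x|\le R,\ v\tr g(x)\ge\Gamma\rho/\kappa+\varepsilon'\big\}.
\]
At each of its points, the definition of $\Gamma$ gives $\rho\dep_v(x)<\kappa$. Hence there are a polygonal path $\omega$ from $x$ to some $y$ and a radius $r\in(0,1)$ such that
\[
\rho\big(v\tr g(y)-v\tr g(x)\big)<-2C_0r,\qquad\rho\Big(\max_\omega v\tr g-v\tr g(x)\Big)-\kappa<-2C_0r .
\]
Both inequalities persist in an open neighborhood $\mathcal N$ of $(v,\rho)$. Whenever $(v_j,\rho_j)\in\mathcal N$, Lemma~\ref{lem:occ} gives $\bar q_j(B(x,r))\le2j^{-C_0r}$. Finitely many sets $\mathcal N\times B(x,r)$ cover $\Sigma$. Therefore $\bar q_j\{x:(v_j,\rho_j,x)\in\Sigma\}$ is bounded by a deterministic sequence that tends to zero. Since $g$ is bounded, \eqref{eq:viol} follows.

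\paragraph{Step 2: The growth of the multiplier.} We have $|\lambda_{k+1}|^2\le|\lambda_k|^2+2\eta_k\lambda_k\tr\hat g_k+C\eta_k^2$, and $|\lambda_k-\lambda_j|\le CL_j/j$ on the block. Summing and taking square roots gives, when $|\lambda_j|\ge1$,
\[
|\lambda_{j+L_j}|\le|\lambda_j|+\sum_{k=j}^{j+L_j-1}\eta_k[v_j\tr\hat g_k]_++C(L_j/j)^2 .
\]
Put $\Delta_j=\log(1+L_j/j)\sim L_j/j$ and $c_\varepsilon=\frac12(1-a\Gamma/\kappa)\varepsilon>0$. On the block, $\eta_k\le(a+o(1))/j$. By convexity of $[\cdot]_+$ and by \eqref{eq:viol} with $\varepsilon'$ small, for large $j$,
\begin{equation}\label{eq:growth}
\E_j|\lambda_{j+L_j}|-|\lambda_j|\le(\rho_j-c_\varepsilon)\Delta_j\qquad\text{on }G_j\cap\{\rho_j\ge\varepsilon\}.
\end{equation}
For $N=\infty$ the multiplier is deterministic, and we use the expectation of \eqref{eq:viol} together with $\Pp(G_j^c)\to0$.

\paragraph{Step 3: Almost sure stability.} Let $j$ run through the block starts $j_0=k_0$, $j_{n+1}=j_n+L_{j_n}$. Along this sequence,
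\[
\rho_{j+L_j}-\rho_j=\frac{|\lambda_{j+L_j}|-|\lambda_j|-\rho_j\Delta_j}{\log(j+L_j)},\qquad\sum\Delta_j^2<\infty,\qquad\sum\frac{\Delta_j}{\log(j+L_j)}=\infty .
\]
The increments are $O(\Delta_j)$, so the martingale part in the Doob decomposition of $\rho_{j_n}$ converges almost surely. By \eqref{eq:growth} and Lemma~\ref{lem:good}, eventually the predictable increment is at most $-c_\varepsilon\Delta_j/\log(j+L_j)$ whenever $\rho_j\ge\varepsilon$. Hence $\rho_{j_n}<\varepsilon$ infinitely often.

During an excursion above $\varepsilon$, the sequence exceeds $\varepsilon$ by at most one increment plus an increment of the convergent martingale over the excursion. Both tend to zero, so $\limsup_n\rho_{j_n}\le\varepsilon$. The multiplier moves by $o(1)$ within a block, and $\varepsilon$ was arbitrary. Thus $|\lambda_k|=o(\log k)$ almost surely, and Theorem~\ref{thm:cap} gives convergence to $q^*$.

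\paragraph{Step 4: The limit of the multiplier.} Since $D(\lambda_k)\to P^*$, every cluster point of $\lambda_k$ maximizes $D$. If there is no maximizer, it follows that $|\lambda_k|\to\infty$. If $\mu$ is a maximizer, then \eqref{eq:fejer} and $\eta_k\le C/k$ give, for large $j$ and all $n\ge j$,
\[
|\lambda_n-\mu|^2\le|\lambda_j-\mu|^2+C(1+|\mu|)j^{-\delta/2}.
\]
So $\lambda_k$ is bounded. Taking for $\mu$ a cluster point $\lambda^*$ shows that $\lambda_k\to\lambda^*$. By Lemma~\ref{lem:dual}, $q^*=\pi_{\lambda^*}$. By \eqref{eq:lag} and the feasibility of $q^*$, the pair $(q^*,\lambda^*)$ is a global saddle point. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\paragraph{Step 1: The well.} Choose $x_*$ with $g_*=g(x_*)>0$ and $ag_*\dep(x_*)>1-\theta$. Choose $\rho\in(0,ag_*)$ with $\rho\dep(x_*)>1-\theta$. By Sard's theorem there is a regular value $\bar g$ of $g$, different from its limit at infinity, such that
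\[
g_*+(1-\theta)/\rho<\bar g<g_*+\dep(x_*).
\]
For small $w>0$, the band $\{\bar g\le g\le\bar g+4w\}$ is compact and contains no critical point. We also take $w$ so small that $\bar g+4w<g_*+\dep(x_*)$ and $\varepsilon:=\rho w/4<1-\theta$.

Let $\mathcal W$ be the component of $\{g<\bar g+4w\}$ that contains $x_*$. By the definition of depth, $g\ge g_*$ on $\mathcal W$. The flow of $-\nabla g/|\nabla g|^2$ retracts $\mathcal W$ onto $\mathcal W\cap\{g\le\bar g\}$, so the latter set is path connected. Consequently, every point $x$ of the compact set $S=\mathcal W\cap\{\bar g\le g\le\bar g+2w\}$ is joined to $x_*$ by a path on which $g\le g(x)$. For any $r>0$, it is then joined to $x_*$ by a polygonal path on which $g\le g(x)+r$.

Fix $A>\rho$ so large that $\eta_k\sup|g|\le A\log(1+1/k)$ for all $k$. Then \eqref{eq:logbound} holds as soon as it holds at $k_0$. Take $\kappa=1-\theta-\varepsilon$ and $r\in(0,1)$ with $(C_0+A)r\le\varepsilon$. Apply Lemma~\ref{lem:occ} with $y=x_*$ to finitely many balls that are centered in $S$ and cover it. Since $\rho(\bar g-g_*)>\kappa$, we obtain for large $j$
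\begin{equation}\label{eq:rim}
\sum_{k=j}^{j+L_j-1}h_k\,\Pp_j(x_k\in S)\le Cj^\varepsilon\qquad\text{on }G_j\cap\{\lambda_j\ge\rho\log j\}.
\end{equation}

\paragraph{Step 2: The probability of escape.} Let $O=\mathcal W\cap\{g<\bar g\}\cap B(x_*,1)$. Start at a large index $k_0$, with all chains at deterministic points of $O$ and $\rho\log k_0\le\lambda_{k_0}\le A\log k_0$. All constants are uniform over these initializations. For one chain, define three stopping times:
\begin{itemize}[leftmargin=2em]
\item $\tau_1$ is the first time that $g(X_t)=\bar g+3w$;
\item $\tau_2$ is the first $t_k$ with $\lambda_k<\rho\log k$;
\item $\tau_3$ is the first time that $|X_t-x_k|>k^{-\theta/3}$, where $t\in[t_k,t_{k+1}]$.
\end{itemize}
Up to time $\tau_1$ the chain stays in $\mathcal W$. We claim that
\begin{equation}\label{eq:escape}
\Pp(\tau_1<\infty,\ \tau_1\le\tau_2)\le Ck_0^{-\varepsilon}.
\end{equation}
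Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ below $\bar g+w/2$ and equal to $1$ above $\bar g+w$. Put
\[
\alpha_k=\tfrac\rho2\log k,\qquad V_k=\chi(g)\,e^{\alpha_k(g-\bar g-3w)} .
\]
Consider the process equal to $V_k(X_t)$ on $[t_k,t_{k+1})$, stopped at $\tau_1\wedge\tau_2\wedge\tau_3$. It is nonnegative, starts at $0$, and equals $1$ if it is stopped at $\tau_1$. Its jumps at the times $t_k$ are nonpositive. Between jumps, its drift is $\Delta V_k+b_k\cdot\nabla V_k$, evaluated at $X_t$.

Before stopping, when $X_t$ lies in the band, $b_k=-\lambda_k\nabla g(X_t)+O(1)$. Where $g(X_t)\ge\bar g+w$, the drift is therefore
\[
\alpha_kV_k\big(-(\lambda_k-\alpha_k)|\nabla g|^2+O(1)\big).
\]
This is nonpositive for large $k_0$, because $\lambda_k\ge2\alpha_k$ and $|\nabla g|$ is bounded below on the band. Where $\bar g+w/2\le g(X_t)\le\bar g+w$, we have $x_k\in S$, and the drift is at most $Ck^{-4\varepsilon}\log^2k$. Elsewhere the drift is zero. Optional stopping and Fatou's lemma give
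\[
\Pp(\tau_1<\infty,\ \tau_1\le\tau_2)\le\Pp(\tau_3<\infty)+C\sum_{k\ge k_0}k^{-3\varepsilon}h_k\,\Pp(x_k\in S,\ t_k<\tau_2).
\]
By Lemma~\ref{lem:good}, the first term is at most $\sum_{j\ge k_0}\Pp(H_j^c)=O(k_0^{-1})$. Split the sum into consecutive blocks $[j,j+L_j)$. On such a block, $t_k<\tau_2$ implies $\lambda_j\ge\rho\log j$. By \eqref{eq:rim}, the block contributes at most $Cj^{-3\varepsilon}(j^\varepsilon+j\Pp(G_j^c))\le Cj^{-2\varepsilon}$. A dyadic range $[J,2J)$ contains $O(J^\varepsilon)$ block starts. Summing over these ranges proves \eqref{eq:escape}.

\paragraph{Step 3: The multiplier keeps the well closed.} Choose $c\in(\rho/a,g_*)$, and take $k_0$ so large that $c\eta_k\ge\rho\log(1+1/k)$ for $k\ge k_0$. Then
\begin{equation}\label{eq:induct}
\hat g_k\ge c\ \text{ for all }k_0\le k<n\quad\Longrightarrow\quad\lambda_n\ge\rho\log n .
\end{equation}

Suppose that $N=\infty$, so that $\tau_2$ is deterministic. If $t_k\le\tau_2$, then \eqref{eq:escape} gives $\hat g_k\ge g_*-Ck_0^{-\varepsilon}\ge c$ for large $k_0$. By \eqref{eq:induct}, $\tau_2$ cannot be finite. This proves (ii).

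Suppose that $N<\infty$. With probability at least $1-CNk_0^{-\varepsilon}$, the event in \eqref{eq:escape} occurs for no chain. In that case all chains stay in $\mathcal W$ up to time $\tau_2$, so $\hat g_k\ge g_*$ whenever $t_k\le\tau_2$. By \eqref{eq:induct}, $\tau_2=\infty$. Thus all chains stay in $\mathcal W$ forever and $\lambda_k\to\infty$.

It remains to treat an arbitrary initialization for $N<\infty$. Choose $A$ in Step~1 large enough that \eqref{eq:logbound} holds for this run. The transitions of the samples have positive densities. So for each $j$, with positive probability all chains lie in the open set $O$ at all indices $k_0<k\le j$. On this event,
\[
\lambda_j\ge g_*\sum_{k_0<k<j}\eta_k\ge\rho\log j
\]
once $j$ is large. By the Markov property, the preceding argument applies with $j$ as the starting index. This proves (i). \qed

\end{document}
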